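\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title[A Critical Bandwidth for IV-QR]{A Critical Bandwidth for Instrumental Variables Quantile Regression with Many Gaussian Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{\sc Abstract}
We count the roots of the estimating equations for instrumental variables quantile regression, with and without smoothing. The data are jointly Gaussian, the model is just identified, and the smoothing kernel is uniform. The number of regressors is a small positive fraction of the sample size $n$, and a nonvanishing share of them is endogenous. Let $\rho_j$ be the canonical correlations of the instruments with the outcome and regressors, assumed bounded away from zero, and let $f$ be the error density at the quantile. With probability tending to one, the unsmoothed equations have $\prod_j\rho_j^{-1\pm\epsilon}$ exact roots, and exponentially many of them lie a fixed distance apart. Exponentially many roots remain when the bandwidth is below $(1-\epsilon)h_c$, where $h_c=\sum_j(\rho_j^{-2}-1)/(2nf)$. For bandwidths between $(1+\epsilon)h_c$ and a small constant, the root is unique in the whole parameter space. The tolerance $\epsilon$ can be made arbitrarily small by taking the fraction of regressors small enough.

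\section{Introduction}

An estimator defined by a system of equations is well defined only if the system has one solution, or if its solutions are too close together for the choice to matter. In ordinary quantile regression, convexity settles this question. In instrumental variables quantile regression (IV-QR), the estimating equations are not the gradient of any criterion, and the question is harder. Kaplan and Sun (2017) propose smoothed estimating equations (SEE) for this model. They report that smoothing makes computation more dependable, particularly with several endogenous regressors. Their theory concerns mean squared error (MSE) and testing in fixed dimension. It does not say how many roots there are, or how much smoothing leaves only one.

We answer both questions in the just-identified Gaussian model, for the uniform kernel. There are $d$ regressors besides the intercept, a nonvanishing share of them is endogenous, and $d/n$ has a small positive limit. The answers depend on the canonical correlations $\rho_1,\dots,\rho_d$ of the instruments with the outcome and regressors, which we assume are bounded away from zero. They also depend on the error density $f$ at the quantile. Define the critical bandwidth
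\begin{equation}\label{eq:hc}
h_c=\frac{1}{2nf}\sum_{j=1}^d\frac{1-\rho_j^2}{\rho_j^2}.
\end{equation}
We have three findings. Each holds with probability tending to one, for any given $\epsilon\in(0,1)$, provided the limit of $d/n$ is small enough.

First, the unsmoothed equations have $\prod_j\rho_j^{-1\pm\epsilon}$ roots. Each endogenous regressor thus multiplies the number of solutions by about the reciprocal of a canonical correlation. This happens although the model is correctly specified and the population equations have a single root. Each sample root is a global minimizer of the criterion of Chernozhukov and Hansen (2006).

Second, a little smoothing does not remove the problem. For $0\le h\le(1-\epsilon)h_c$ there are exponentially many exact roots whose fitted values differ pairwise by a nonvanishing amount. The ambiguity is therefore of first order.

Third, slightly more smoothing removes it entirely. From $(1+\epsilon)h_c$ up to a small fixed bandwidth, the SEE have exactly one root in $\R^{d+1}$. In fixed dimension, the statistical gain from smoothing is a higher-order term. With many endogenous regressors, smoothing determines whether the equations define an estimator at all.

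The IV-QR model is due to Chernozhukov and Hansen (2005). Its computation is studied by Chen and Lee (2018), Zhu (2018), and Kaido and W\"uthrich (2021). The SEE are extended by de Castro et al.\ (2019) and implemented by Kaplan (2022). For exogenous regressors, Fernandes et al.\ (2021) prove that the smoothed estimator is unique with probability tending to one in fixed dimension, and He et al.\ (2023) use convexity to treat growing dimension. We know of no earlier count of the IV-QR roots and no earlier threshold for their uniqueness. Our result is similar in kind to the Gaussian phase transition of Cand\`es and Sur (2020) for the existence of the logistic likelihood estimator.

The closest mathematical work counts the equilibria of random vector fields by the Kac--Rice formula. Wainrib and Touboul (2013), Fyodorov and Khoruzhenko (2016), and Ben Arous et al.\ (2021) find transitions from one to exponentially many equilibria in expectation. Maillard et al.\ (2020) apply the formula to empirical risks. A large expectation can come from rare samples, so statements in probability need more. Subag (2023) and Kivimae (2024) obtain such statements for isotropic Gaussian fields on a sphere from precise second moments. Our field is neither isotropic nor smooth. We use a crude second moment and then a concentration argument, a strategy that goes back to Frieze (1990). We prove concentration by adding one equation at a time, as Talagrand (1999) does with random half-spaces. To handle equalities, we combine the Fourier method for local times of Berman (1969) with an inequality for analytic functions.

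Section \ref{sec:setup} defines the roots and relates them to familiar estimators. Sections \ref{sec:unique} and \ref{sec:many} treat bandwidths above and below $h_c$. Section \ref{sec:choice} discusses bandwidth choice, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

\section{Roots of the Estimating Equations}\label{sec:setup}

\subsection{Setup}

The model is
\[
Y_i=X_i'\beta_0+U_i,\qquad P(U_i<0\mid Z_i)=q,\qquad i=1,\dots,n,
\]
for a fixed $q\in(0,1)$. Here $X_i=(1,x_i')'$ and $Z_i=(1,z_i')'$ with $x_i,z_i\in\R^d$, and we write $p=d+1$. For $h>0$, a \emph{root} is any $\beta\in\R^p$ such that
\begin{equation}\label{eq:see}
\sum_{i=1}^nZ_ia_i=0,\qquad a_i=G\Big(\frac{X_i'\beta-Y_i}{h}\Big)-q .
\end{equation}
Throughout, $G$ is the integral of the uniform kernel,
\[
G(s)=\min\{1,\max\{0,(1+s)/2\}\}.
\]
This is the choice that Kaplan and Sun (2017, Section 2.2) connect with Huber's estimator.

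For $h=0$ we use the subgradient convention of ordinary quantile regression. A root is any $\beta$ for which $\sum_iZ_ia_i=0$ holds with $a_i=1\{Y_i<X_i'\beta\}-q$ at the nonzero residuals and some $a_i\in[-q,1-q]$ at the zero residuals. Let $\cN_h$ be the number of roots.

Let $\rho_1,\dots,\rho_d$ be the population canonical correlations between $z_i$ and $(Y_i,x_i')'$. Let $f=f_U(0)$ and $\sigma_U^2=\mathrm{Var}(U_i)$, and put
\[
t_j=\rho_j^{-2}-1,\qquad T=\sum_{j=1}^dt_j,\qquad \lambda=2nhf .
\]
For small $h$, $\lambda$ is approximately the expected number of errors in the smoothing window $(-h,h)$. The bandwidth \eqref{eq:hc} is the one at which $\lambda=T$.

\subsection{Relation to other estimators}

\subsubsection*{Inverse quantile regression}
For $h=0$, our equations say that zero solves the quantile regression of $Y_i-X_i'\beta$ on $Z_i$. The method of Chernozhukov and Hansen (2006) searches for coefficients that bring the excluded instruments' coefficients in this regression as close to zero as possible. Every root attains zero, so exact global optimization cannot choose among the roots.

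\subsubsection*{Exogenous quantile regression}
A regressor that serves as its own instrument contributes $\rho_j=1$ and $t_j=0$. If $Z_i=X_i$, then $h_c=0$ and $\prod_j\rho_j^{-1}=1$, in agreement with convexity.

\subsubsection*{IV mean regression}
If all residuals lie in the window, \eqref{eq:see} is linear and gives the usual IV slopes, which are unique. Theorem \ref{thm:unique} shows that a window holding only a fraction of order $d/n$ of the sample already gives uniqueness.

\section{Uniqueness above the Critical Bandwidth}\label{sec:unique}

The distribution of the data may change with $n$. Bandwidths are nonrandom and may also depend on $n$.

\begin{assumption}\label{a:gauss}
The vectors $(U_i,x_i',z_i')$ are iid and jointly Gaussian. The error $U_i$ is independent of $z_i$, and $P(U_i<0)=q$. The covariance matrices of $z_i$ and of $(U_i,x_i')$ are nonsingular.
\end{assumption}

\begin{assumption}\label{a:strength}
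For a fixed $\kappa\in(0,1)$: (i) $\min_j\rho_j\ge\kappa$; (ii) $T\ge\kappa d$; (iii) $\mathrm{Var}(U_i\mid x_i)\ge\kappa\sigma_U^2$.
\end{assumption}

\begin{assumption}\label{a:dim}
As $n\to\infty$, $d/n\to\alpha>0$.
\end{assumption}

Assumption \ref{a:gauss} is the classical normal simultaneous equations model, with an arbitrary covariance structure. Our proofs rely on normality. Assumption \ref{a:strength}(i) excludes weak instruments. Given (i), part (ii) says that a nonvanishing share of the canonical correlations is bounded away from one. Part (iii) bounds the degree of endogeneity.

\begin{theorem}\label{thm:unique}
Let Assumptions \ref{a:gauss}--\ref{a:dim} hold, and let $\epsilon\in(0,1)$. There are $\alpha_0,h_0>0$, depending only on $(q,\kappa,\epsilon)$, such that if $\alpha<\alpha_0$ and $(1+\epsilon)h_c\le h\le h_0\sigma_U$, then
\[
P(\cN_h=1)\to1 .
\]
\end{theorem}

Since $h_c/\sigma_U$ is of order $d/n$, the range of $h$ is nonempty for small $\alpha$. No compact parameter set is imposed. The proof uses Assumption \ref{a:dim} only through $d\le\alpha_0n$ and $\log n=o(d)$, so the theorem also holds under those two conditions.

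The proof starts from a topological fact. Give each root the sign of its Jacobian determinant. Then the signs sum to one, so it is enough to exclude negative roots. Signs of Gaussian determinants obey an exact formula.

\begin{lemma}\label{lem:sign}
Let $B$ be a fixed $p\times p$ matrix, let $\Xi$ be a $p\times p$ matrix with iid $N(0,1)$ entries, and let $\zeta\sim N(0,\Id)$. Then
\[
P\{\det(\Id+B\Xi)<0\}=\tfrac12P(|B\zeta|>1).
\]
\end{lemma}

Only observations in the window enter the Jacobian of \eqref{eq:see}. With $p+m$ such observations, the lemma reduces the chance of a negative sign to a comparison of $\sum_jt_j\zeta_j^2$ with an independent $\chi^2_{m+1}$ variable. The first has mean $T$, and the relevant values of $m$ are near $\lambda$. This is the source of the threshold $\lambda=T$.

\section{Number of Roots below the Critical Bandwidth}\label{sec:many}

Define
\[
\Psi(\lambda)=\frac12\sup_{0\le s<1}\Big\{\sum_{j=1}^d\log(1+st_j)+\lambda\log(1-s)\Big\}.
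\]
Then $\Psi(0)=\sum_j\log(1/\rho_j)$, and $\Psi(\lambda)=0$ for $\lambda\ge T$. Suppose $\lambda\le(1-\epsilon)T$. For $s\le1/2$, the expression in braces is at least $\epsilon sT-Cs^2T$. Hence
\begin{equation}\label{eq:Psi}
\Psi(\lambda)\ge c\,\epsilon^2d,
\end{equation}
where $c,C>0$ depend only on $\kappa$.

\begin{theorem}\label{thm:many}
Let Assumptions \ref{a:gauss}--\ref{a:dim} hold, and let $\epsilon\in(0,1)$. There is $\alpha_0>0$, depending only on $(q,\kappa,\epsilon)$, with the following property. If $\alpha<\alpha_0$ and $0\le h\le(1-\epsilon)h_c$, then with probability tending to one,
\[
(1-\epsilon)\Psi(\lambda)\le\log\cN_h\le(1+\epsilon)\Psi(0).
\]
Moreover, with probability tending to one there is a set of at least $e^{(1-\epsilon)\Psi(\lambda)}$ roots, any two of which satisfy
\begin{equation}\label{eq:sep}
\frac1n\sum_{i=1}^n\big[X_i'(\beta-\beta^*)\big]^2\ge c_*\sigma_U^2 .
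\end{equation}
The constant $c_*>0$ depends only on $(q,\kappa,\epsilon,\alpha)$.
\end{theorem}

The two bounds match when there is no smoothing.

\begin{corollary}\label{cor:zero}
Let Assumptions \ref{a:gauss}--\ref{a:dim} hold, with $\epsilon$ and $\alpha<\alpha_0$ as in Theorem \ref{thm:many}. With probability tending to one,
\[
\prod_{j=1}^d\rho_j^{-1+\epsilon}\le\cN_0\le\prod_{j=1}^d\rho_j^{-1-\epsilon}.
\]
\end{corollary}

Inequality \eqref{eq:sep} shows that the roots are not small numerical variants of one solution. For fixed $\alpha$, both their mutual distances and their distances from $\beta_0$ are of order at most one, and the former stay bounded away from zero.

The lower bound takes most of the work, so we outline it. Given the outcomes and regressors, the remaining noise in the instruments is a Gaussian matrix $w$, which enters \eqref{eq:see} only through $w'a$. Replace $w'a$ by $|a|\xi$, where $\xi\in\R^d$ is a free vector, and solve the resulting auxiliary equations. This gives a unit vector $\hat a(\xi)=a/|a|$, and every fixed point $\xi=w'\hat a(\xi)$ is a root of the SEE. When $\lambda<T$, the map $\hat a$ expands short distances in all but an exponentially small share of directions. Lemma \ref{lem:boost} shows that such a map has exponentially many separated approximate fixed points with high probability. A convexity argument then turns them into exact roots.

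\section{Bandwidth Choice}\label{sec:choice}

A common way to approximate the unsmoothed estimator is to use the smallest bandwidth at which the solver converges; see, for example, Liu (2019). Under our assumptions and for small $\alpha$, any sequence with $h/\sigma_U\to0$ falls under Theorem \ref{thm:many}. The solver then returns one of exponentially many distinct answers.

The MSE-optimal bandwidth of Kaplan and Sun (2017, Proposition 2) is derived for fixed $d$. For a second-order kernel, Gaussian errors, and $q\ne1/2$, it is a constant times $\sigma_U(d/n)^{1/3}$. For small $\alpha$ this lies in the range of Theorem \ref{thm:unique}. Their bandwidth therefore gives a unique root in a setting where tiny bandwidths do not.

Formula \eqref{eq:hc} also shows the role of instrument strength. An exogenous regressor adds nothing to the required value of $\lambda$. A canonical correlation with $\rho_j^2=0.5$ adds one observation, and one with $\rho_j^2=0.01$ adds $99$.

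\section{Conclusion}\label{sec:conc}

In the Gaussian IV-QR model with many endogenous regressors, the uniform-kernel estimating equations pass from exponentially many separated roots to a single root near the bandwidth \eqref{eq:hc}. We have located this transition, and determined the exponent of the unsmoothed count, up to a relative error that vanishes with the limit of $d/n$.

Several questions remain open. We do not give a numerical value for $\alpha_0$, the exact threshold at a fixed $\alpha$, or the exact exponent for $0<h<h_c$. We have not treated other kernels, non-Gaussian data, or the running time of algorithms above the threshold.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix of Proofs}

\subsection*{Notation and standard results}

Invertible affine transformations of $x_i$ and $z_i$ preserve the number of roots and their fitted values. We may also rescale $Y_i$ and $h$ together. Passing to canonical variates, we therefore assume $\sigma_U=1$ and
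\[
x_i=v_i+\gamma U_i,\qquad z_i=Rv_i+Sw_i,\qquad R=\diag(\rho_j),\quad S=(\Id-R^2)^{1/2}.
\]
Here $U_i$, $v_i$, $w_i$ are independent, $v_i,w_i\sim N(0,\Id)$, and $1+|\gamma|^2\le1/\kappa$. Symbols without the index $i$ denote the stacked vectors or matrices with $n$ rows. Put $V=(\one,v)$ and $D=R^{-1}S=\diag(t_j^{1/2})$.

For $\theta=\beta-\beta_0=(b_0,b')'$, the residuals are
\[
r_i=(1-\gamma'b)U_i-b_0-v_i'b,\qquad \sigma_\theta^2=\mathrm{Var}(r_i)=(1-\gamma'b)^2+|b|^2 .
\]
Let $\bar r_i=(r_i-\E r_i)/\sigma_\theta$, $I=\{i:|r_i|<h\}$, $N=|I|$, $m=N-p$, and $\hat a=a/|a|$. All of these depend on $\theta$. The SEE and the auxiliary equations are $M(\theta)=0$ and $M_\xi(\theta)=0$, where
\[
M(\theta)=\begin{pmatrix}\one'a\\ Rv'a+Sw'a\end{pmatrix},\qquad
M_\xi(\theta)=\begin{pmatrix}\one'a\\ Rv'a+|a|S\xi\end{pmatrix}.
\]
Where no residual equals $\pm h$, the Jacobian of $M$ is $Z_I'X_I/(2h)$.

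We write $\BB$ for a Euclidean unit ball, $\|\cdot\|$ for the operator norm, $\vol(A)=\det(A'A)^{1/2}$, and $(N)_l=N(N-1)\cdots(N-l+1)$. The $N(0,s^2)$ density is $\phi_s$, and $\phi=\phi_1$. The symbol $\zeta$ denotes a standard normal vector independent of everything else. The number $\delta>0$ is a small constant, and $\Theta=\{|\theta|\le\delta^4\}$. Unless stated otherwise, $h>0$, $n$ is large, and $c,C>0$ depend only on $(q,\kappa)$. We use the following results.

\begin{enumerate}
\item[(F1)] An $N\times l$ standard Gaussian matrix $g$ with $N\ge l$ has all singular values within $\sqrt l+s$ of $\sqrt N$, with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).
\item[(F2)] For such $g$, $\det g'g$ is distributed as a product of independent $\chi^2_N,\dots,\chi^2_{N-l+1}$ variables. For fixed $y$, $y'(g'g)^{-1}y$ is distributed as $|y|^2/\chi^2_{N-l+1}$.
\item[(F3)] Translating a symmetric convex set does not increase its probability under a centered Gaussian law (Anderson, 1955).
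\item[(F4)] If $A\subset\R^d$ is closed and convex, then $P\{0<\mathrm{dist}(\zeta,A)\le s\}\le4d^{1/4}s$ (Ball, 1993).
\item[(F5)] Let $\varphi$ be entire, with $|\varphi(0)|\ge1$ and $|\varphi(z)|\le K$ for $|z|\le4$, where $K\ge2$. Let $A$ be a subset, of positive Lebesgue measure $|A|$, of a real interval of length one containing $0$. Then $1\le(C/|A|)^{C\log K}\sup_A|\varphi|$ for an absolute constant $C$ (Kovrijkine, 2001, Lemma 1).
\end{enumerate}

\subsection*{Proof of Lemma \ref{lem:sign}}

The matrix $A=\Id+B\Xi$ is nonsingular almost surely. For any probability density $\psi$ on $\R^p$,
\[
\operatorname{sign}\det A=\int\psi(Au)\det A\,du .
\]
Fix $u\neq0$, and let $\hat u=u/|u|$ and $\zeta=\Xi\hat u$. In an orthonormal basis containing $\hat u$, the columns of $A$ are independent. Multilinearity gives $\E(\det A\mid\zeta)=\det(\Id+B\zeta\hat u')$. Hence
\[
\E\operatorname{sign}\det A=\E\int\psi(u+|u|B\zeta)\det(\Id+B\zeta\hat u')\,du .
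\]
The inner integral is the degree of the map $u\mapsto u+|u|B\zeta$. When $|B\zeta|\ne1$, this map is proper and at most two-to-one, which also justifies Fubini's theorem. If $|B\zeta|<1$, it is properly homotopic to the identity and has degree one. If $|B\zeta|>1$, its image lies in a half-space and it has degree zero. Thus $\E\operatorname{sign}\det A=P(|B\zeta|<1)$, which is the claim. \qed

\subsection*{Location and regularity of the roots}

Let $a_i^0=1\{U_i<0\}-q$.

\begin{lemma}\label{lem:loc}
For each small $\delta$ there are $\alpha_0,h_0\in(0,\delta^2)$ such that, if $d\le\alpha_0n$ and $h\le h_0$, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] $\|V\|+\|X\|\le C\sqrt n$. For every $\theta\in\Theta$, at most $C\delta^2n$ indices have $a_i\ne a_i^0$, and
\begin{equation}\label{eq:typ}
N\le C\delta^2n,\qquad \big||a|^2/n-q(1-q)\big|\le C\delta,\qquad |\bar r'a/n+f|\le C\delta .
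\end{equation}
\item[(ii)] For every $|\xi|\le2\sqrt d$, $M_\xi$ has no zero on $\partial\Theta$ and has degree one on $\Theta$.
\item[(iii)] All zeros of $M$ lie in the interior of $\Theta$, and $M$ has degree one on $\Theta$.
\end{enumerate}
\end{lemma}

We write $\mathcal G$ for the event that (i) and (ii) hold. It depends only on $(U,v)$.

\begin{proof}
The norm bounds follow from (F1). With probability tending to one, at most $C\delta^2n$ indices have $|U_i|\le2\delta^2$. For $\theta\in\Theta$, at most $C\delta^4n$ have $|X_i'\theta|>\delta^2$. Every other index has $a_i=a_i^0$ and lies outside $I$. Thus $|a-a^0|\le C\delta\sqrt n$. Also $|\bar r-(U-\E U)|\le C\delta\sqrt n$. The law of large numbers now gives \eqref{eq:typ}, since $\E[(U_i-\E U_i)a_i^0]=-f$.

For (ii) and (iii), consider the unsmoothed population moment
\[
\mu(\theta)=\E\big[Z_i(1\{r_i<0\}-q)\big]=\begin{pmatrix}\Phi(s)-q\\ \phi(s)Rb/\sigma_\theta\end{pmatrix},\qquad s=\frac{(1-\gamma'b)\Phi^{-1}(q)+b_0}{\sigma_\theta}.
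\]
We have $\max(c,|b|)\le\sigma_\theta\le1+C|b|$. If $|\mu|$ is small, its first coordinate gives $|s-\Phi^{-1}(q)|\le C|\mu|$. The others then give $|b|\le C|\mu|$, and so $|b_0|\le C|\mu|$. Therefore $|\mu(\theta)|\ge c\min(1,|\theta|)$. The Jacobian of $\mu$ at zero is $f\diag(1,R)$, so $\mu$ has degree one on $\Theta$.

Next, with probability tending to one,
\begin{equation}\label{eq:ulln}
\sup_A\Big|\frac1n\sum_{i=1}^n(K_i^A-\E K_i^A)\Big|\le C\sqrt{(d/n)\log(n/d)},\qquad K_i^A=K_i1\{(U_i,v_i)\in A\},
\end{equation}
where $K_i=(1,v_i',w_i')'$ and $A$ ranges over half-spaces and the whole space. To see this, fix a unit vector $e$. Apply symmetrization, Sauer's lemma, and Hoeffding's inequality on the event $\sum_i(e'K_i)^2\le Cn$. The deviation in direction $e$ exceeds $s$ with probability at most $(Cn/d)^{d+2}e^{-cns^2}+Ce^{-n}$. A union bound over a $1/2$-net of $5^{2d+1}$ directions gives \eqref{eq:ulln}.

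Finally, $a_i+q$ is the average of $1\{r_i<s\}$ over $s\in[-h,h]$, and $|\partial\mu/\partial b_0|\le C$. Also $|a||S\xi|\le2\sqrt{nd}$. Hence $M/n$ and $M_\xi/n$ are uniformly within $C(h_0+\sqrt{\alpha_0\log(1/\alpha_0)})$ of $\mu$. Choose $\alpha_0$ and $h_0$ so that this is less than $c\delta^4$.
\end{proof}

\begin{lemma}\label{lem:gen}
Almost surely: (i) for a given $h>0$, at each root in $\Theta$ no residual equals $\pm h$ and $Z_I'X_I$ is nonsingular; (ii) $\cN_0\le\cN_h$ for all sufficiently small $h>0$.
\end{lemma}

\begin{proof}
For $h=0$, let $I$ be the set of zero residuals. There are finitely many choices of $I$ and of $a_{I^c}\in\{-q,1-q\}^{I^c}$, so fix one. If $|I|\le d$, then $Z'a=0$ confines $z_{I^c}'a_{I^c}$ to an affine set of dimension less than $d$ determined by $z_I$. This has probability zero. So $|I|\ge p$.

The determinant of $Z_I'X_I$ is a nonzero polynomial in $(U,v,w)$, as is seen by setting $U=0$ and $w=0$. For $h>0$, the equations therefore determine a single candidate $\theta$. It does not depend on $U_i$ for $i\notin I$. If $\theta\in\Theta$, then $1-\gamma'b\ne0$, so $|r_i|\ne h$ almost surely for such $i$. This proves (i).

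For $h=0$, the points $(U_i,x_i)$ are in general position. So $|I|=p$, and $X_I$ and $Z_I$ are invertible. Given $z_I$, the vector $a_I=-(Z_I')^{-1}Z_{I^c}'a_{I^c}$ has a density on a hyperplane $\{\one'a_I=\text{constant}\}$. Hence none of its coordinates equals $-q$ or $1-q$. If $\theta$ is a root for $h=0$, then $\theta+2hX_I^{-1}[a_I+(q-\frac12)\one]$ is a root, with the same $a$, for all small $h$. This proves (ii).
\end{proof}

\subsection*{A first moment bound}

Fix $\nu\in(0,1)$. Call $i$ an \emph{edge index} if $(1-\nu)h<|r_i|<h+\nu d/n$, and let $k$ be the number of edge indices. Under $\E_\theta^*$, the first $p$ residuals are conditioned to lie in the window and the others are left unconditioned. Thus under $\E^*_\theta$, for $\theta\in\Theta$,
\begin{equation}\label{eq:bin}
m\sim\mathrm{Binomial}(n-p,\pi_\theta),\qquad \pi_\theta=P(|r_i|<h)=2hf(1+O(\delta)).
\end{equation}
For a Lipschitz map $F$ and a set $\cB\subset\Theta$, define
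\[
\mathcal C(F,\cB)=\liminf_{\iota\to0}\,(2\iota)^{-p}\int_{[-\iota,\iota]^p}\#\{\theta\in\cB:F(\theta)=e\}\,de,
\]
with $\iota$ running through reciprocals of integers. Also define
\[
\mathcal R(m)=\sum_{A\subset\{1,\dots,d\}}\frac{|A|!\,m!}{(m+|A|)!}\prod_{j\in A}t_j .
\]

\begin{lemma}\label{lem:KR}
Let $\alpha_0,h_0$ be as in Lemma \ref{lem:loc}, with $d\le\alpha_0n$ and $h\le h_0$. Let $\cB\subset\Theta$ be a random set such that the event $\{\theta\in\cB\}$ is determined by $r$ and the observations in $I$. Suppose $P(\theta\in\cB\mid r)\le\psi(m,k)$, where $\psi$ is nondecreasing in $k$. Then
\[
\E\big[1_{\mathcal G}\,\mathcal C(M,\cB)\big]\le e^{C\delta d}\sup_{\theta\in\Theta}\big[\E_\theta^*\mathcal R(m)\big]^{1/2}\big[\E_\theta^*\psi(m,k+1)\big]^{1/6}.
\]
If $\cB$ does not depend on $w$, and $\xi\sim N(0,\Id)$ is independent of the data, then the same bound with $\mathcal R$ replaced by $1$ holds for $\E[1_{\mathcal G}1\{|\xi|\le2\sqrt d\}\,\mathcal C(M_\xi,\cB)]$.
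\end{lemma}

\begin{proof}
The Jacobian determinant vanishes if $N<p$. For $N\ge p$, put
\[
\Delta=\frac{|\det Z_I'X_I|}{(N)_p\det R}.
\]
By the area formula and Fatou's lemma, it suffices to bound, for small $\iota$,
\begin{equation}\label{eq:area}
\frac{\det R}{(2h)^p(2\iota)^p}\int_\Theta\E\big[(N)_p\,\Delta\,1\{\theta\in\cB\}\,1\{\text{\eqref{eq:typ} holds}\}\,1\{|M(\theta)|_\infty\le\iota\}\big]\,d\theta .
\end{equation}
Fix $\theta$ and condition on $r$. The observations remain independent, and
\begin{equation}\label{eq:cond}
v_i=-\frac{b\,\bar r_i}{\sigma_\theta}+\Big(\Id-\frac{bb'}{\sigma_\theta^2}\Big)^{1/2}g_i,\qquad U_i=\frac{r_i+b_0+v_i'b}{1-\gamma'b},
\end{equation}
with $g_i\sim N(0,\Id)$. For $i\in I$ we have $|\bar r_i|\le C$. Below, $\|\cdot\|_s$ is the conditional $L^s$ norm, and powers of $n$ are absorbed into $e^{C\delta d}$.

\emph{The determinant.} Let $K$ be either $X_I$ or a set of columns of $V_I$ that includes the constant, and let $l$ be its number of columns. By \eqref{eq:cond}, the nonconstant part of each row is Gaussian, with a common covariance matrix at most $(1+C\delta)\Id$ and a mean affine in $\bar r_i$. Subtract multiples of the constant column and rotate the other columns, so that only one of them has a nonzero mean. Bound the contributions of that column and the constant column by their lengths. Apply (F2) to the rest, using $\|\chi^2_j\|_4\le j+3$. This gives
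\begin{equation}\label{eq:vol}
\|\vol(K)^2\|_2\le e^{C\delta d}(N)_l .
\end{equation}
Let $Q=X_I(X_I'X_I)^{-1/2}$ and $\tilde D=\diag(0,D)$. Given $(U,v)$,
\begin{equation}\label{eq:jac}
\det Z_I'X_I\overset{d}{=}\det R\,\vol(X_I)\det(V_I'Q+\tilde D\,\Xi),
\end{equation}
with $\Xi$ as in Lemma \ref{lem:sign}. Expand the last determinant by rows, and let $A$ be the set of rows taken from $\tilde D\Xi$. Different sets $A$ give uncorrelated terms. The term for $A$ has second moment at most $|A|!\prod_{j\in A}t_j$ times the squared volume of the columns of $V_I$ outside $A$. By \eqref{eq:vol} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Delta}
\|\Delta\|_2^2\le e^{C\delta d}\,\mathcal R(m).
\end{equation}

\emph{The last $d$ equations.} Given $r$, $z_i$ has mean $-Rb\,\bar r_i/\sigma_\theta$. Its covariance matrix is $\Id-Rbb'R/\sigma_\theta^2$, with determinant at least $1/4$. Let $\ell$ be the density of $z'a$ at a point $e$ with $|e|\le1$, conditional also on the observations in $I$. A Gaussian integral gives
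\[
\|\ell\|_3\le2\big(2\pi|a_{I^c}|^2\big)^{-d/2}\exp\Big\{-\frac{|e+Rb\,\bar r'a/\sigma_\theta|^2}{2(|a_{I^c}|^2+3|a_I|^2)}\Big\}.
\]
Under \eqref{eq:typ}, this is at most
\[
\bar\ell(b)=e^{C\delta d}\,[2\pi nq(1-q)]^{-d/2}\exp\Big\{-\frac{(1-C\delta)nf^2|Rb|^2}{2q(1-q)}\Big\},
\]
and $\int\bar\ell(b)\,db\le e^{C\delta d}(nf)^{-d}/\det R$. H\"older's inequality with exponents $2$, $6$, and $3$ gives
\[
\E[\Delta\,1\{\theta\in\cB\}\,\ell\mid r]\le e^{C\delta d}\,\mathcal R(m)^{1/2}\psi(m,k)^{1/6}\,\bar\ell(b).
\]

\emph{The first equation.} Condition on $I$ and on all residuals except the first one in $I$. The corresponding $a_i$ has a density bounded by $2$, so $|\one'a|\le\iota$ has conditional probability at most $4\iota$. That residual changes $k$ by at most one. Hence \eqref{eq:area} is at most
\[
e^{C\delta d}\frac{\det R}{(2h)^p}\int_\Theta\bar\ell(b)\,\E\big[(N)_p\,\mathcal R(m)^{1/2}\psi(m,k+1)^{1/6}\big]\,d\theta .
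\]
For a symmetric function $\varphi$ of the residuals, $\E[(N)_p\varphi]=(n)_p\pi_\theta^p\,\E_\theta^*\varphi$. By \eqref{eq:bin}, $(n)_p\pi_\theta^p/(2h)^p\le e^{C\delta d}(nf)^d$. Integrating over $\theta$ and applying H\"older's inequality proves the first claim.

\emph{The auxiliary equations.} The Jacobian of $M_\xi$ is
\[
\diag(1,R)\,[V_I+\hat a_I(0,\xi'D)]'X_I/(2h).
\]
Suppose $|\xi|\le2\sqrt d$. By multilinearity, the matrix in brackets has volume at most $\vol(V_I)+C\sqrt d\sum_j\vol(V_{I,-j})$, where $V_{I,-j}$ omits the $j$th nonconstant column. By \eqref{eq:vol}, the normalized determinant is then bounded by a function of $(U_I,v_I)$ with conditional $L^2$ norm at most $e^{C\delta d}$. For fixed $\theta$, $M_\xi(\theta)$ and $M(\theta)$ have the same law given $(U,v)$. The rest of the argument is unchanged.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:unique}}

In this proof, $c$ and $C$ may also depend on $\epsilon$, but not on $\delta$. Let $\cB=\{\theta\in\Theta:\det Z_I'X_I<0\}$. On the event of Lemma \ref{lem:loc}, Lemma \ref{lem:gen} shows that all roots are nondegenerate, and their signs sum to one. A negative root persists, with the same $I$, when the right side of the equations is slightly perturbed. So the number of negative roots is at most $\mathcal C(M,\cB)$. It suffices to show that the bound in Lemma \ref{lem:KR} tends to zero.

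For small $\delta$, \eqref{eq:bin} gives $\bar m:=(n-p)\pi_\theta\ge(1+\epsilon/2)T$. Summing the binomial probabilities gives $\E_\theta^*[m!/(m+l)!]\le\bar m^{-l}$. Also $l!\sum_{|A|=l}\prod_{j\in A}t_j\le T^l$. Therefore
\[
\E_\theta^*\mathcal R(m)\le\sum_{l\ge0}(T/\bar m)^l\le C .
\]
By Chernoff's bound, $m<(1+\epsilon/4)T$ has probability at most $e^{-cd}$ under $\E_\theta^*$.

Now fix $r$ with $m\ge(1+\epsilon/4)T$, so that $N\ge p+\kappa d$. Put $H=(\one,g_I)$. By \eqref{eq:cond},
\[
\|V_I-H\|+\|X_I-H\|\le C\delta\|H\| .
\]
By rotation invariance, the singular values of $H$ have the same law when its first column is replaced by an independent Gaussian column rescaled to length $\sqrt N$. By (F1), the condition number of $H$ is thus at most $C$, except with probability $Ce^{-cd}$. On that event, for small $\delta$ and every $u\ne0$,
\[
u'V_I'X_Iu>0,\qquad |Q'V_Iu|\ge(1-C\delta)|Hu| .
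\]
The first inequality gives $\det V_I'Q>0$. Apply Lemma \ref{lem:sign} to \eqref{eq:jac} with $B=(V_I'Q)^{-1}\tilde D$. The second inequality yields
\[
P(\theta\in\cB\mid r)\le Ce^{-cd}+P\big\{(1+C\delta)\,\zeta'\tilde D(H'H)^{-1}\tilde D\zeta>1\big\}.
\]
The lower right block of $(H'H)^{-1}$ is the inverse of a Wishart matrix with $N-1$ degrees of freedom. By (F2), the quadratic form is distributed as $\sum_jt_j\zeta_j^2/\chi^2_{m+1}$, with independent numerator and denominator. Since $t_j\le\kappa^{-2}$ and $m\ge(1+\epsilon/4)T$, Chernoff's bound gives $P(\theta\in\cB\mid r)\le Ce^{-cd}$ for small $\delta$.

We may thus take $\psi=1\{m<(1+\epsilon/4)T\}+Ce^{-cd}$. Lemma \ref{lem:KR} gives a bound $Ce^{C\delta d-cd}$, which tends to zero if $\delta$ is small. \qed

\subsection*{Fixed points of an expanding map}

In this subsection, $w$ is an $n\times d$ standard Gaussian matrix, $L=\log d$, and $\tau=e^{-n^2}$. For two points $\xi,\xi^*$, we abbreviate $\hat a=\hat a(\xi)$ and $\hat a^*=\hat a(\xi^*)$, and similarly for other functions.

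\begin{lemma}\label{lem:boost}
Fix $c_0>0$, and let $d\to\infty$ with $c_0n\le d\le n$. Let
\[
\Omega\subset\{\xi\in\R^d:|\xi|\le2\sqrt d,\ |\xi|_\infty\le L\}
\]
be a Borel set with $P(\zeta\in\Omega)\ge1/2$. Let $\hat a$ be a Borel map from $\Omega$ to the unit sphere of $\R^n$, with $|\hat a-e_0|\le1/4$ for some unit vector $e_0$. Let $\cS\subset\Omega^2$ be a Borel set and let $0<\Gamma\le e^{-c_0d}$. Suppose that:
\begin{enumerate}
\item[(a)] $|\hat a-\hat a^*|\ge c_0$ whenever $(\xi,\xi^*)\notin\cS$.
\item[(b)] For each $\xi\in\Omega$, there is a Borel set $\mathcal Z(\xi)$ that contains $(\xi^*-\varrho\xi)/\sqrt{1-\varrho^2}$ whenever $(\xi,\xi^*)\in\cS$ and $0\le\varrho<\hat a'\hat a^*$. Every section of $\mathcal Z(\xi)$ obtained by fixing one coordinate has standard Gaussian measure at most $\Gamma$ in $\R^{d-1}$.
\end{enumerate}
Then, with probability tending to one, $\Omega$ contains at least $e^{-d^{3/4}}/\Gamma$ points with $|w'\hat a(\xi)-\xi|\le2\sqrt\tau$, no two of which form a pair in $\cS$. The convergence is uniform given $c_0$.
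\end{lemma}

\begin{proof}
Constants in this proof depend only on $c_0$. With $w^j$ the $j$th column of $w$, put
\[
\omega_j(\xi)=\phi_\tau\big(\xi_j-\sqrt{1-\tau^2}\,\hat a'w^j\big)
\]
and
\begin{align*}
F&=\int_\Omega\prod_l\omega_l\,d\xi, & \mathcal E&=\iint_\cS\prod_l\omega_l\omega_l^*\,d\xi\,d\xi^*,\\
F_j&=\int_\Omega\prod_{l\ne j}\omega_l\,d\xi, & \mathcal E_j&=\iint_\cS\frac{\prod_{l\ne j}\omega_l\omega_l^*}{\tau+|\xi_j-\xi_j^*|}\,d\xi\,d\xi^* .
\end{align*}
The integral $F$ is the total mass of a measure concentrated on approximate fixed points. We show that $F$ is rarely small, while the mass $\mathcal E$ of the pairs in $\cS$ is exponentially small.

\emph{Step 1: moments.} We have $\E\omega_j=\phi(\xi_j)$ and $\E\omega_j\omega_j^*=\phi(\xi_j)\phi_s(\xi_j^*-\varrho\xi_j)$, where
\[
\varrho=(1-\tau^2)\hat a'\hat a^*\ge0.8,\qquad s=\sqrt{1-\varrho^2}\in[\tau,0.6].
\]
Choose an integer power $\tilde s$ of $1+1/d$ with $1+1/d\le\tilde s/s\le(1+1/d)^2$, and put $\tilde\varrho=\sqrt{1-\tilde s^2}$. There are at most $Cn^3$ possible values of $\tilde s$, and $0<\varrho-\tilde\varrho\le Cs^2/d$.

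Let $u=(\xi^*-\varrho\xi)/s$ and $\tilde u=(\xi^*-\tilde\varrho\xi)/\tilde s$. For any set $A$ of coordinates,
\[
|u_A|\ge(1+1/d)|\tilde u_A|-C/\sqrt d,
\]
and hence $|u_A|^2\ge|\tilde u_A|^2-C$. It follows that
\[
\prod_{l\in A}\phi_s(\xi_l^*-\varrho\xi_l)\le C\prod_{l\in A}\phi_{\tilde s}(\xi_l^*-\tilde\varrho\xi_l).
\]
On $\cS$ we have $\tilde u\in\mathcal Z(\xi)$. Sum over the possible values of $\tilde s$ and integrate in $\xi^*$, using (b). For $\mathcal E_j$, the remaining integral over $\xi_j,\xi_j^*\in[-L,L]$ is at most $CLn^2$. We obtain
\begin{equation}\label{eq:mom}
\E F\ge\tfrac12,\qquad \E F^2\le Cn^3,\qquad \E\mathcal E\le Cn^3\Gamma,\qquad \E\mathcal E_j\le n^6\Gamma .
\end{equation}

\emph{Step 2: adding one equation.} Fix $j$ and condition on the other columns of $w$. Suppose that $F_j\ge e^{-d^{3/4}}$ and $\mathcal E_j\le e^{-c_0d/2}$. We claim that the conditional probability satisfies
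\begin{equation}\label{eq:one}
P\big(F<e^{-L^9}F_j\big)\le Ce^{-cL^2}.
\end{equation}

Let $\Pi$ be the probability measure on $\Omega$ with density $F_j^{-1}\prod_{l\ne j}\omega_l$. Write $w^j=ye_0+w^\perp$, where $y\sim N(0,1)$ is independent of $w^\perp$. Define
\[
\vartheta=\sqrt{1-\tau^2}\,e_0'\hat a\in[\tfrac12,1],\qquad \mathsf y(\xi)=\frac{\xi_j}{\vartheta}-\frac{\hat a'w^\perp}{e_0'\hat a}.
\]
Then $\omega_j=\vartheta^{-1}\phi_{\tau/\vartheta}(y-\mathsf y(\xi))$, so
\[
F/F_j\ge\ell(y):=\int\phi_{\tau/\vartheta}(y-\mathsf y(\xi))\,\Pi(d\xi).
\]
The function $\ell$ is a probability density determined by $w^\perp$. Its Fourier transform satisfies
\[
\E|\hat\ell(u)|^2=\iint\cos(u\mu_0)\,e^{-u^2\sigma^2/2}\,\Pi(d\xi)\,\Pi(d\xi^*),
\]
where
\[
\mu_0=\frac{\xi_j}{\vartheta}-\frac{\xi_j^*}{\vartheta^*},\qquad
\sigma^2=\Big|\frac{\hat a}{e_0'\hat a}-\frac{\hat a^*}{e_0'\hat a^*}\Big|^2+\frac{\tau^2}{\vartheta^2}+\frac{\tau^2}{\vartheta^{*2}}.
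\]
Projection onto the unit ball is a contraction, so $\sigma\ge\max(\tau,|\hat a-\hat a^*|)$. It follows that $|\xi_j-\xi_j^*|\le|\mu_0|+CL\sigma$.

Put $\Lambda=L^5$, and integrate $\cos(u\mu_0)e^{-u^2\sigma^2/2}$ over $|u|>\Lambda$. Off $\cS$, the result is at most $Ce^{-c\Lambda^2}$ by (a). On $\cS$, it is at most
\[
2\pi\phi_\sigma(\mu_0)+2\Lambda\le\frac{C}{\sigma+|\mu_0|}+2\Lambda\le\frac{C\Lambda L}{\tau+|\xi_j-\xi_j^*|}.
\]
Split $\ell=\ell_0+\ell_1$ into the frequencies $|u|\le\Lambda$ and $|u|>\Lambda$. By Plancherel's identity,
\[
\E\int\ell_1^2\le Ce^{-c\Lambda^2}+C\Lambda L\,\mathcal E_j/F_j^2\le e^{-cL^{10}} .
\]
Also, $\E\ell$ is a mixture of normal densities with means in $[-2L,2L]$ and variances at most $5$. By Markov's inequality, except with probability $Ce^{-cL^2}$,
\[
\int\ell_1^2\le e^{-cL^{10}}\qquad\text{and}\qquad\int_{-3L}^{3L}\ell\ge\tfrac12 .
\]

On this event, $\ell_0(y_0)\ge1/(24L)$ for some $|y_0|\le3L$. The function $\ell_0$ is entire, with $|\ell_0(z)|\le\Lambda e^{\Lambda|\mathrm{Im}\,z|}$. Apply (F5) to $z\mapsto\ell_0(y_0+6Lz)/\ell_0(y_0)$, for which $\log K\le CL^6$. It shows that the set $\{|y|\le3L:|\ell_0(y)|\le2e^{-L^9}\}$ has Lebesgue measure at most $CLe^{-cL^3}$. The set $\{|\ell_1|>e^{-L^9}\}$ has measure at most $e^{2L^9-cL^{10}}$. At all other points of $[-3L,3L]$ we have $\ell\ge|\ell_0|-|\ell_1|\ge e^{-L^9}$. Since $y$ is standard normal and independent of $\ell$, \eqref{eq:one} follows.

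\emph{Step 3: concentration.} Let $\Upsilon$ and $\Upsilon_j$ be $\log F$ and $\log F_j$ truncated to $[-d^{3/4},0]$. The conditional mean of $F$ given the columns other than $j$ is at most $F_j$. Hence
\[
P(\Upsilon>\Upsilon_j+L^9)\le e^{-L^9}.
\]
The event $\Upsilon<\Upsilon_j-L^9$ requires $F_j\ge e^{-d^{3/4}}$. By \eqref{eq:mom} and \eqref{eq:one}, it has probability at most $Ce^{-cL^2}$. These probabilities are smaller than any power of $d$. So for every fixed $s\ge2$ and large $d$, $\|\Upsilon-\Upsilon_j\|_{L^s}\le2L^9$.

Since $\Upsilon_j$ does not depend on $w^j$, the $j$th increment of the Doob martingale of $\Upsilon$ has $L^s$ norm at most $4L^9$. Burkholder's inequality gives
\[
\|\Upsilon-\E\Upsilon\|_{L^s}\le C_s\sqrt d\,L^9 .
\]
Taking $s$ large yields $P(|\Upsilon-\E\Upsilon|>d^{2/3})=o(n^{-3})$. On the other hand, \eqref{eq:mom} and the Paley--Zygmund inequality give $P(F\ge1/4)\ge cn^{-3}$. Therefore $\E\Upsilon\ge-2d^{2/3}$, and
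\[
P\big(F\ge e^{-3d^{2/3}}\big)\to1 .
\]

\emph{Step 4: choosing the points.} With probability tending to one, we also have $\mathcal E\le n^4\Gamma$. Points with $|\xi-\sqrt{1-\tau^2}\,w'\hat a|>\sqrt\tau$ contribute at most $(2L/\tau)^de^{-1/(2\tau)}<F/2$ to $F$. All other points satisfy $|w'\hat a-\xi|\le2\sqrt\tau$. Draw $K$ of them independently, with density proportional to $\prod_l\omega_l$. The expected number of ordered pairs in $\cS$ is at most $4K^2\mathcal E/F^2$. This is at most $K/2$ for $K=2\lceil e^{-d^{3/4}}/\Gamma\rceil$. Take a draw with at most $K/2$ such pairs, and delete one point from each pair.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:many}}

We choose small constants in the order $\epsilon_0$, $\delta$, $\alpha_0$. They depend only on $(q,\kappa,\epsilon)$, and $\alpha_0$ is small enough that $h_c\le h_0$. Given $\alpha<\alpha_0$, we then choose $\eta$ and finally $\nu$. None of these depends on $h$. Until the last step, $h>0$.

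\subsubsection*{Upper bound}
We have $\mathcal R(m)\le\prod_j(1+t_j)=e^{2\Psi(0)}$. Apply Lemma \ref{lem:KR} with $\cB=\Theta$ and $\psi=1$. By Lemmas \ref{lem:loc} and \ref{lem:gen} and Markov's inequality, $\log\cN_h\le\Psi(0)+C\delta d$ with probability tending to one. Since $\Psi(0)\ge cd$, this gives the upper bound.

\subsubsection*{Good solutions of the auxiliary equations}
Let $m_0=\lceil\lambda+\epsilon_0d\rceil$ and
\[
\Gamma_0=P\Big\{\sum_jt_j\zeta_j^2\le(1+\epsilon_0)^2\chi^2_{m_0+2}\Big\},
\]
where the two sides are independent. For $0\le s<1$, Chernoff's bound gives
\[
\Gamma_0\le(1-s)^{-(m_0+2)/2}\prod_j\big[1+st_j/(1+\epsilon_0)^2\big]^{-1/2}.
\]
Restricting the supremum in $\Psi$ to $s\le1-\epsilon_0$ lowers it by at most $\epsilon_0T$. Hence
\begin{equation}\label{eq:G0}
\log\Gamma_0\le-\Psi(\lambda)+Cd\,\epsilon_0\log(1/\epsilon_0).
\end{equation}
For a set $I$ of observations, define
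\[
\Gamma(I)=P_\zeta\big(D\zeta\in v_I'\BB+\delta\sqrt d\,\BB\big),
\]
where the probability is over $\zeta$ only. Call $\theta\in\Theta$ \emph{good} if
\[
m\le m_0,\qquad k\le\eta d,\qquad \Gamma(I)\le e^{\epsilon_0d}\Gamma_0 .
\]
The window and the edge indices are defined by strict inequalities, and $\Gamma(I)$ increases with $I$. So the good set is closed. Let $\cB$ be its complement in $\Theta$. We bound the probability that each of the three conditions fails.

By \eqref{eq:bin} and $\lambda\le Cd$, the first fails with probability at most $e^{-c\epsilon_0^2d}$ under $\E_\theta^*$.

Under $\E_\theta^*$, $k$ is a sum of independent Bernoulli variables with total mean at most $C\nu d$. So $k+1>\eta d$ has probability at most $(C\nu/\eta)^{\eta d/2}$. This is at most $e^{-d}$ when $\nu$ is small.

For the third, fix $r$ with $m\le m_0$. Append independent Gaussian rows to $g_I$ in \eqref{eq:cond} to obtain a matrix $g_+$ with $p+m_0$ rows. By (F1), its singular values lie in $[c\epsilon_0\sqrt d,C\sqrt d]$, except with probability $2e^{-c\epsilon_0^2d}$. On that event $\|v_I-g_I\|\le C\delta\sqrt d$, and for small $\delta$,
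\[
v_I'\BB+\delta\sqrt d\,\BB\subset(1+\epsilon_0)\,g_+'\BB .
\]
By (F2), $P\{D\zeta\in(1+\epsilon_0)g_+'\BB\}=\Gamma_0$. By Markov's inequality, the third condition fails with conditional probability at most $2e^{-c\epsilon_0^2d}+e^{-\epsilon_0d}$.

Now suppose that $\mathcal G$ holds, that $|\xi|\le2\sqrt d$, and that $M_\xi$ has no good zero. By compactness, $M_\xi=e$ has no good solution for small $e$. It does have a solution in $\Theta$, because the degree is one. Hence $\mathcal C(M_\xi,\cB)\ge1$. By Lemma \ref{lem:KR}, for standard normal $\xi$ this has probability at most $Ce^{C\delta d-c\epsilon_0^2d}$, which tends to zero.

Let $\Omega$ be the set of $\xi$ with $|\xi|\le2\sqrt d$ and $|\xi|_\infty\le\log d$ for which $M_\xi$ has a good zero. By Fubini's theorem, with probability tending to one $\mathcal G$ holds and $P_\zeta(\zeta\in\Omega)\ge1/2$. Fix such a value of $(U,v)$. The matrix $w$ is still standard Gaussian.

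For $\xi\in\Omega$, let $\theta(\xi)$ be the lexicographically first good zero of $M_\xi$. It is a Borel function, since the set of pairs $(\xi,\theta)$ concerned is compact. Let $\hat a(\xi)$ be the corresponding unit vector, so that
\begin{equation}\label{eq:aux}
\one'\hat a(\xi)=0,\qquad D\xi=-v'\hat a(\xi).
\end{equation}
With $e_0=a^0/|a^0|$, Lemma \ref{lem:loc}(i) gives $|\hat a-e_0|\le C\delta\le1/4$ throughout $\Theta$.

\subsubsection*{Conditions of Lemma \ref{lem:boost}}
Let $\cS$ consist of the pairs $(\xi,\xi^*)$ for which at most $3\eta d$ indices $i\notin I$ have $a_i^*\ne a_i$. Here $I$ is the window at $\theta(\xi)$.

Suppose $(\xi,\xi^*)\notin\cS$. At least $\eta d$ of these indices are edge indices for neither point. Each of them has $|a_i-a_i^*|\ge\nu/2$ and $|r_i-r_i^*|\ge\nu d/n$. Thus
\begin{equation}\label{eq:far}
|a-a^*|^2\ge\eta\nu^2d/4,\qquad n^{-1}|X(\theta-\theta^*)|^2\ge\eta\nu^2(d/n)^3 .
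\end{equation}
At least $n/2$ indices have $a_i=a_i^*=a_i^0$, so $\sqrt n\,\big|1/|a|-1/|a^*|\big|\le C|\hat a-\hat a^*|$. Hence $|a-a^*|\le C\sqrt n\,|\hat a-\hat a^*|$. Together with \eqref{eq:far}, this gives condition (a).

Next suppose $(\xi,\xi^*)\in\cS$ and $0\le\varrho<\hat a'\hat a^*$. The vector $e=(\hat a^*-\varrho\hat a)/\sqrt{1-\varrho^2}$ has $|e|\le1$. By \eqref{eq:aux},
\[
D\,\frac{\xi^*-\varrho\xi}{\sqrt{1-\varrho^2}}=-v_I'e_I-v_{I^c}'e_{I^c}.
\]
The vector $e_{I^c}$ lies in the unit ball of a subspace spanned by $a_{I^c}$ and $\lfloor3\eta d\rfloor$ coordinate vectors. Since $\|v\|\le C\sqrt n$, the union of these balls has a net $\mathcal T$ of mesh $\delta\sqrt d/(2\|v\|)$ with
\[
|\mathcal T|\le\binom n{\lfloor3\eta d\rfloor}\Big(\frac{C\sqrt{n/d}}{\delta}\Big)^{3\eta d+1}\le e^{\epsilon_0d},
\]
if $\eta$ is small given $\alpha$. We may therefore take
\[
\mathcal Z(\xi)=\bigcup_{e\in\mathcal T}\big\{u:Du+v_{I^c}'e\in A\big\},\qquad A=v_I'\BB+\tfrac12\delta\sqrt d\,\BB .
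\]
Let $\zeta^{(j)}$ be $\zeta$ with its $j$th coordinate set to zero. By (F3), a section of one set in this union, at any value of $u_j$, has Gaussian measure at most $P(D\zeta^{(j)}\in A)$. This is at most $2\Gamma(I)$, because $P(|\zeta_j|\le1)>1/2$ and $t_j^{1/2}\le\frac12\delta\sqrt d$. So (b) holds with $\Gamma=2e^{2\epsilon_0d}\Gamma_0$.

By \eqref{eq:Psi} and \eqref{eq:G0}, $\log\Gamma\le-(1-\epsilon/4)\Psi(\lambda)$ if $\epsilon_0$ is small. Lemma \ref{lem:boost} now gives, with probability tending to one, at least $e^{(1-\epsilon/2)\Psi(\lambda)}$ points $\xi$ with $|w'\hat a(\xi)-\xi|\le2\sqrt\tau$. Any two of them satisfy \eqref{eq:far}.

\subsubsection*{From approximate to exact roots}
Cover $\Theta$ by compact convex cells as follows. Specify for each $i$ whether $r_i\le-h$, $|r_i|\le h$, or $r_i\ge h$, and intersect with a grid cube of side $n^{-2}$. There are at most $3^n(3n^2)^p$ cells. Each has diameter at most $1/n$, and $a$ is affine on each.

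Write $w=w^\perp+e_0y'$, where $y=w'e_0\sim N(0,\Id)$ is independent of $w^\perp$. For a cell $K$, let $\mathcal Y_K$ be the set of values of $y$ for which $M$ has a zero in $K$. It is the preimage under $S$ of
\[
\Big\{-\frac{Rv'a+S(w^\perp)'a}{e_0'a}:\ \theta\in K,\ \one'a=0\Big\}.
\]
The latter is the image of a compact convex set under a linear-fractional map with positive denominator. So $\mathcal Y_K$ is closed and convex, and it does not depend on $y$. By (F4), the probability that $0<\mathrm{dist}(y,\mathcal Y_K)\le4\sqrt\tau$ for some $K$ is at most
\[
3^n(3n^2)^p\cdot16d^{1/4}e^{-n^2/2}\to0 .
\]

Take one of the points $\xi$ found above, with $\theta(\xi)\in K$. By \eqref{eq:aux}, $y+(\xi-w'\hat a)/(e_0'\hat a)$ belongs to $\mathcal Y_K$, so $\mathrm{dist}(y,\mathcal Y_K)\le4\sqrt\tau$. Outside the exceptional event, it follows that $y\in\mathcal Y_K$. Thus an exact root lies within $1/n$ of each $\theta(\xi)$. By \eqref{eq:far} and $\|X\|\le C\sqrt n$, these roots satisfy \eqref{eq:sep} with $c_*=\eta\nu^2\alpha^3/2$. This proves the theorem for $h>0$.

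\subsubsection*{The unsmoothed equations}
The results above hold along every sequence $h\in(0,(1-\epsilon)h_c]$. Hence they hold uniformly over that interval, with failure probability at most some $\epsilon_n\to0$. Fix $n$ and let $h$ decrease to zero along a sequence.

By Lemma \ref{lem:gen}(ii) and Fatou's lemma, the upper bound holds for $\cN_0$ with probability at least $1-\epsilon_n$.

For the lower bound, note that $\Psi(\lambda)\to\Psi(0)$. With probability at least $1-\epsilon_n$, infinitely many bandwidths in the sequence have $\lceil e^{(1-\epsilon)\Psi(0)}\rceil$ roots in $\Theta$ satisfying \eqref{eq:sep}. Pass to a subsequence along which these roots and their vectors $a$ converge. The limits satisfy the equations for $h=0$, and they still satisfy \eqref{eq:sep}. This completes the proof. Corollary \ref{cor:zero} is the case $\lambda=0$. \qed

\end{document}
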